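\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\KLT}{\mathcal{KL}_{\mathcal{T}}}

\begin{document}

\title{\bf Global Practical Fixed-Time Nash Equilibrium Seeking Without Communication in Exponentially Stable Games with Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct model-free dynamics that bring the actions of the players of a non-cooperative game into a prescribed neighborhood of the Nash equilibrium within a prescribed time, from every initial condition and with a single tuning. Each player measures only its own cost. The players agree beforehand on the parameters and dither frequencies, but exchange no information during play. The result holds for games with globally Lipschitz gradients in which gradient play is globally exponentially stable, given bounds on the Lipschitz and stability constants. Among games with Lipschitz gradients, this class contains the strongly monotone games and the Polyak--{\L}ojasiewicz potential games for which Poveda, Krsti\'c and Ba\c{s}ar obtained semi-global bounds using a communication graph. For these two families we also recover a semi-global bound when the gradients are only locally Lipschitz. The dynamics are time-invariant and hybrid, and they generate continuous actions.
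\end{abstract}

\section{Introduction}
Agents that compete in an engineered or economic system can often observe the cost they incur without knowing how it depends on anyone's action. Extremum seeking allows such agents to approach a Nash equilibrium: each one adds a small periodic signal to its action and infers its own partial derivative from the response \cite{FKB}. For the classical schemes, the time needed to get close to the equilibrium grows without bound with the initial error.

Poveda, Krsti\'c and Ba\c{s}ar \cite{PKB20} addressed this problem with model-free Nash equilibrium seeking (NES) dynamics that satisfy
\begin{equation}\label{old}
|u(t)-u^*|\leq\beta(|\hat u(0)-u^*|,t)+\nu ,\qquad \beta(\cdot,t)=0~\text{ for } t\geq T .
\end{equation}
Here $u$ is the action profile, $\hat u$ is its undithered part, $u^*$ is the equilibrium, and $T$ is chosen by the designer. Their Theorems 1 and 2 cover potential games with a Polyak--{\L}ojasiewicz (PL) inequality and strongly monotone games, over a connected communication graph. The bound is semi-global: it holds on a ball of initial conditions of radius $\delta$, and the dither amplitude, dither frequency and consensus rate are selected after $\delta$. Thus the designer needs a bound on the distance to an unknown equilibrium. The journal version \cite{PKB23} adds switching graphs and further dynamics, and its model-free results remain semi-global.

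Other work obtains some of the desired properties in different settings. Players who know their partial derivatives can use decoupled fixed-time flows \cite{PKB23,SmallGain}, or prescribed-time algorithms over a network \cite{FengHu,Mudrik}. For a single cost, Abdelgalil and Poveda \cite{AP} prove global practical asymptotic stability of extremum seeking, and Yilmaz, Diagne and Krsti\'c \cite{YDK} prove local prescribed-time convergence with gains and frequencies that blow up at the terminal time. Event-triggered model-free NES is studied in \cite{ROKB}. To our knowledge, no earlier result gives a fixed-time bound for model-free NES that holds from all initial conditions with one tuning.

This paper proves such a bound when the gradients of the costs are globally Lipschitz with a known constant. It improves on \cite{PKB20,PKB23} in three ways.
\begin{enumerate}
\item The bound is global, and it is obtained without communication. The tuning uses no information about the location of the equilibrium, the values of the costs, or the sizes of the cross derivatives $\partial J_i/\partial u_j$.
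\item It extends from PL potential games and strongly monotone games to games in which gradient play is globally exponentially stable, again with known constants.
\item The dither frequencies may be any distinct positive numbers known to all players. They do not increase with the initial error, the accuracy, or $1/T$.
\end{enumerate}

Averaging over dither periods cannot give this result, since a distant player has to cover an arbitrarily long distance within a fraction of a period. Its motion also disturbs the measurements of the other players, who are not told about it. We therefore let the players move along short straight ramps and rest in between. Between two changes of velocity, each measured cost equals an affine function of time plus $N$ sinusoids, up to a remainder that depends only on the step being taken and on the dither amplitude. An observer with superlinear injection extracts the player's own sinusoid. Each change of velocity causes an observer transient, but a small power of that transient has an integral that is bounded uniformly in the state. Each player integrates this power of its estimate and moves when the integral reaches a threshold.

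The components have precedents. Observers have been used to estimate gradients in extremum seeking \cite{Gelbert}. Ours is a homogeneous observer of positive degree as in \cite{APA,AMF}, and we analyze it by continuity in the degree \cite{BB} with an implicit Lyapunov function \cite{PEP}. Recovering an amplitude from threshold-crossing times is the principle of time encoding \cite{LT}, and integrate-and-fire units have been used for NES with communication in \cite{Spiking}. What is new is their combination, together with the uniform estimates in Lemmas \ref{lem_est} and \ref{lem_win}.

Section \ref{sec_not} fixes the notation. Section \ref{sec_main} describes the dynamics and states the theorems, which are proved in Section \ref{sec_proofs}. Section \ref{sec_ex} gives two examples that limit further improvement, and Section \ref{sec_con} concludes.

\section{Notation and Definitions}\label{sec_not}
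We write $|\cdot|$ for the Euclidean norm and $\mathbb S^1$ for the unit circle in $\R^2$. For $q>0$, let $\sg{s}{q}:=|s|^q\operatorname{sgn}(s)$, applied componentwise to vectors. For $q\in(0,1]$,
\begin{equation}\label{holder}
\big|\sg{s}{q}-\sg{s'}{q}\big|\leq 2|s-s'|^q,\qquad s,s'\in\R .
\end{equation}
A function $\beta(r,t)\geq0$ is of class $\KLT$ with settling time $T$ if it is nondecreasing in $r$, nonincreasing in $t$, tends to zero as $r\to0^+$, and vanishes for all $t\geq T$. Our functions $\beta$ use the time profile
\[
\psi_T(t):=\min\big\{1,\max\{0,\,2-2t/T\}\big\}.
\]
The systems below follow differential equations between events. At an event, some states are reset or a velocity changes. Solutions are right-continuous. A solution is \emph{complete} if it is defined on $[0,\infty)$ and has finitely many events in every bounded interval.

\section{Global Fixed-Time Nash Equilibrium Seeking Dynamics}\label{sec_main}
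There are $N$ players. Player $i$ selects $u_i\in\R$ and has a continuously differentiable cost $J_i:\R^N\to\R$. A Nash equilibrium is a profile $u^*$ such that $u_i^*$ minimizes $J_i(\cdot,u^*_{-i})$ for each $i$. The pseudo-gradient $G$ has components $G_i:=\partial J_i/\partial u_i$.

\begin{assumption}\label{as_lip}
The maps $\nabla J_1,\ldots,\nabla J_N$ and $G$ are $L$-Lipschitz on $\R^N$.
\end{assumption}

This holds for some $L$ whenever the costs have bounded Hessians. Corollary \ref{cor} treats games that do not satisfy it.

\begin{assumption}\label{as_freq}
The frequencies $\omega_1,\ldots,\omega_N$ are positive, distinct, and known to every player.
\end{assumption}

\subsection{Nash Equilibrium Seeking Dynamics}
The dynamics have four positive parameters: an exponent $\gamma$, a step size $k$, a threshold $\varepsilon$, and an amplitude $a$. Player $i$ plays
\begin{equation}\label{action}
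u_i=\hat u_i+a\hat\mu_i,\qquad
\dot\mu_i=\omega_i\begin{bmatrix}0&-1\\1&0\end{bmatrix}\mu_i,\qquad
\mu_i=(\hat\mu_i,\tilde\mu_i)\in\mathbb S^1,
\end{equation}
and measures $y_i=J_i(u)+\eta_i(t)$. The noise $\eta_i$ is any continuous function with $|\eta_i|\leq a^2$, possibly zero.

Let $n:=2N+2$, and let $\mathcal E$ be the $n$-dimensional space spanned by the functions $1$, $t$, $\cos\omega_jt$ and $\sin\omega_jt$, $j=1,\ldots,N$. For $f\in\mathcal E$, the vector $\xi_f:=(f,\dot f,\ldots,f^{(n-1)})$ satisfies $\dot\xi_f=A\xi_f$, where $A$ is the companion matrix of $s^2\prod_j(s^2+\omega_j^2)$. Let $f_i$ denote the component of $f$ at frequency $\omega_i$. The map $f\mapsto\xi_f(0)$ is a linear isomorphism and $\mathcal E$ is invariant under time shifts. Hence there is a constant matrix $\Pi_i\in\R^{2\times n}$, determined by the frequencies, such that
\begin{equation}\label{Pi}
\Pi_i\xi_f(t)=\big(f_i(t),-\dot f_i(t)/\omega_i\big)\qquad\text{for all } f\in\mathcal E \text{ and all } t .
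\end{equation}
Player $i$ computes an estimate $\hat G_i$ of its partial derivative from an observer with state $z_i\in\R^n$:
\begin{equation}\label{observer}
\dot z_i=Az_i+\Psi\Big(\frac{y_i}{a^2}-z_{i,1}\Big),\qquad
\hat G_i=a\,\mu_i^\top\Pi_iz_i,\qquad
\Psi_m(s):=\binom nm\sg{s}{1+3m\gamma},
\end{equation}
where $m=1,\ldots,n$. It also has an integrator $x_i$, a timer $\tau_i$, and a stored gradient $g_i$. With $\ell(g):=a/(1+|g|)$, these states and $\hat u_i$ evolve by
\begin{equation}\label{flow}
\dot x_i=\sg{\hat G_i}{\gamma},\qquad \dot\tau_i=1,\qquad \dot g_i=0,\qquad
\dot{\hat u}_i=\begin{cases}-k g_i/\ell(g_i),&\tau_i<\ell(g_i),\\ 0,&\tau_i\geq\ell(g_i).\end{cases}
\end{equation}
When $|x_i|$ reaches $\varepsilon$, player $i$ \emph{fires}, that is, it performs the reset
\begin{equation}\label{jump}
g_i^+=\sg{x_i/\tau_i}{1/\gamma},\qquad x_i^+=0,\qquad \tau_i^+=0 .
\end{equation}
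A firing launches a \emph{move} of $\hat u_i$ by $-kg_i^+$ at constant velocity. If the player fires again before the move ends, the rest of the move is abandoned. The events of the system are the firings and the ends of moves.

To interpret these rules, suppose that $\hat G_i$ is a nonzero constant. Then the player takes the gradient step $-k\hat G_i$ every $\varepsilon|\hat G_i|^{-\gamma}$ units of time. The dynamics thus emulate the flow $\dot u=-(k/\varepsilon)\sg{G(u)}{1+\gamma}$.

The state space is given by $\mu_i\in\mathbb S^1$, $|x_i|<\varepsilon$, $\tau_i\geq0$, and $x_i=0$ if $\tau_i=0$. It is forward invariant. \emph{Every point of this space is allowed as an initial condition.} In particular, the phases and timers need not be synchronized. The size of the gradient information held at time zero is
\[
m_0:=\max_i\max\big\{|g_i(0)|,\;|x_i(0)/\tau_i(0)|^{1/\gamma}\big\},\qquad 0/0:=0 .
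\]
It vanishes if $g_i(0)=x_i(0)=0$ for all $i$. We call $\gamma$ \emph{admissible} if $0<\gamma\leq\gamma_0$, where $\gamma_0\leq1/(6n)$ depends only on $N$ and is constructed in Lemma \ref{lem_obs}.

\subsection{Potential Games}
\begin{assumption}\label{as_pot}
There is a radially unbounded function $P$ with $\nabla P=G$ and a unique minimizer $u^*$, such that $P(u)-P(u^*)\leq\frac1{2\kappa}|G(u)|^2$ for all $u$.
\end{assumption}

The point $u^*$ is then the unique Nash equilibrium. The potential need not be convex.

\begin{theorem}\label{thm_pot}
Let Assumption \ref{as_freq} hold, let $\gamma$ be admissible, and let $L\geq\kappa>0$. There is $k^*>0$, depending only on $(N,\gamma,\kappa,L)$, with the following property. For all $k\in(0,k^*]$, all $T,\nu>0$, and all
\begin{equation}\label{eps}
0<\varepsilon\leq\frac{\gamma\kappa kT}{16}\Big(\frac{\kappa\nu}{10}\Big)^{\gamma},
\end{equation}
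there is $a^*>0$ such that, for every $a\in(0,a^*]$, every game satisfying Assumptions \ref{as_lip} and \ref{as_pot}, every noise with $|\eta_i|\leq a^2$, and every initial condition:
\begin{enumerate}
\item The dynamics \eqref{action}, \eqref{observer}--\eqref{jump} have a unique maximal solution, and it is complete.
\item With the $\KLT$ function $\beta(r,t)=\frac{3L}{\kappa}\,r\,\psi_T(t)$,
\begin{equation}\label{main}
|u(t)-u^*|\leq\beta\Big(|\hat u(0)-u^*|+\frac{m_0}{L},\,t\Big)+\nu\qquad\text{for all } t\geq0 .
\end{equation}
In particular, $|u(t)-u^*|\leq\nu$ for all $t\geq T$.
\item After time $T$, consecutive firings of any one player are at least $\varepsilon(L\nu)^{-\gamma}/8$ apart.
\end{enumerate}
\end{theorem}

All parameters are fixed before the game and the initial condition. The initial states of the observers do not enter \eqref{main}.

\subsection{Strongly Monotone Games}
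\begin{assumption}\label{as_mon}
For all $u,u'\in\R^N$, $(u-u')^\top(G(u)-G(u'))\geq\kappa|u-u'|^2$.
\end{assumption}

In this case $G$ has a unique zero $u^*$, which is the unique Nash equilibrium.

\begin{theorem}\label{thm_mon}
Theorem \ref{thm_pot} holds with Assumption \ref{as_mon} in place of Assumption \ref{as_pot}.
\end{theorem}

The results of \cite{PKB20} do not assume a global Lipschitz constant. In that generality, the same dynamics achieve the bound \eqref{old}, still without communication and with arbitrary distinct frequencies.

\begin{corollary}\label{cor}
Let Assumption \ref{as_freq} hold and let $\gamma$ be admissible. Consider a game with locally Lipschitz gradients $\nabla J_i$ that satisfies Assumption \ref{as_pot} or \ref{as_mon}. For each $T>0$ there is $\beta\in\KLT$ with settling time $T$ and the following property. For all $\delta,\nu>0$ there are $k,\varepsilon,a>0$, with $k/\varepsilon$ independent of $\delta$, such that every maximal solution with $|\hat u(0)-u^*|\leq\delta$ and $m_0\leq\delta$ is complete and satisfies \eqref{old}.
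\end{corollary}

\subsection{Exponentially Stable Games}
If $\gamma$ may depend on the constants of the class, neither a potential nor monotonicity is needed. Let $\Phi_t$ be the flow of gradient play $\dot u=-G(u)$.

\begin{assumption}\label{as_exp}
There is a Nash equilibrium $u^*$ such that $|\Phi_t(u)-u^*|\leq Me^{-\kappa t}|u-u^*|$ for all $u\in\R^N$ and $t\geq0$.
\end{assumption}

\begin{theorem}\label{thm_exp}
Let $L\geq\kappa>0$ and $M\geq1$. There are $\gamma_1\in(0,\gamma_0]$ and $c>0$, depending only on $(N,\kappa,L,M)$, such that for $\gamma\in(0,\gamma_1]$ Theorem \ref{thm_pot} holds with Assumption \ref{as_exp} in place of Assumption \ref{as_pot}, after the following changes: $k^*$ depends also on $M$, condition \eqref{eps} becomes $0<\varepsilon\leq\frac{\gamma\kappa kT}{32}(c\nu/5)^\gamma$, and $\beta(r,t)=\frac{3L}{2c}\,r\,\psi_T(t)$.
\end{theorem}

Under Assumption \ref{as_lip}, Assumption \ref{as_exp} follows from Assumption \ref{as_pot} with $M=\sqrt{L/\kappa}$, and from Assumption \ref{as_mon} with $M=1$. It also holds for every quadratic game whose costs are convex in the players' own actions and for which the Jacobian of $-G$ is Hurwitz. An example is $J_1=\frac12u_1^2+3u_1u_2$, $J_2=\frac12u_2^2$, whose pseudo-gradient is neither monotone nor a gradient.

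\begin{remark}
The improvement has costs. The dynamics are hybrid, the observers use the exact frequencies of all players, and the effective gain $k/\varepsilon$ grows like $\nu^{-\gamma}$, whereas the gain in \cite{PKB20} is independent of $\nu$. The constants in the proof are also very conservative. In particular, the guaranteed amplitude $a^*$ and noise margin $a^2$ are very small.
\end{remark}

\section{Stability and Convergence Analysis}\label{sec_proofs}
We prove the three theorems together. Steps 1--3 use only Assumptions \ref{as_lip} and \ref{as_freq}. The structure of the game enters in Step 4.

\medskip
\noindent\textsl{Step 0: Constants.} Define
\[
h:=\sqrt k,\qquad \phi(v):=\sg{v}{1+\gamma},\qquad B:=8^{1/\gamma},\qquad C_3:=11B\sqrt N .
\]
From Step 3 on, we impose
\begin{equation}\label{tuning}
h\leq1,\qquad C_3Lh\leq\frac12,\qquad a\leq\frac{h\varepsilon}{8},\qquad NC_2a^\gamma\leq\frac{h\varepsilon}{16},
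\end{equation}
where $C_2$ is the constant of Lemma \ref{lem_est}. The first two conditions restrict $k$. The last two restrict $a$ once $k$ and $\varepsilon$ are chosen.

\medskip
\noindent\textsl{Step 1: An Observer Bound Independent of the Initial Error.}

\begin{lemma}\label{lem_obs}
There is $\gamma_0\in(0,1/(6n)]$, depending only on $N$, such that for each $\gamma\in(0,\gamma_0]$ there is $C_1$, depending only on $\gamma$ and the frequencies, with the following property. Let $Y=f+w$ on $[t_1,t_2]$, where $f\in\mathcal E$, $w$ is continuous, $|w|\leq W$, and $W\geq1$. Then every solution of $\dot z=Az+\Psi(Y-z_1)$ starting at $t_1$ exists on $[t_1,t_2]$, and
\begin{equation}\label{obsbound}
|z(t)-\xi_f(t)|\leq C_1\big(W^{3/2}+(t-t_1)^{-1/(2\gamma)}\big),\qquad t\in(t_1,t_2].
\end{equation}
\end{lemma}

\begin{proof}
Put $d:=3\gamma$ and $D:=\operatorname{diag}(1,1+d,\ldots,1+(n-1)d)$. The entries of $D$ lie in $[1,3/2]$. Write $A=A_0+A_1$, where $A_0$ is the upper shift matrix and $A_1$ vanishes outside its last row. The error $e:=z-\xi_f$ satisfies
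\[
\dot e=F_d(e,w)+A_1e,\qquad F_d(e,w):=A_0e-\Psi(e_1-w).
\]
Checking each component gives, for all $\rho>0$,
\begin{equation}\label{hom}
\rho^{-D}F_d(\rho^D\zeta,w)=\rho^dF_d(\zeta,w/\rho).
\end{equation}

The map $F_0(\cdot,0)$ is linear, with characteristic polynomial $(s+1)^n$. Thus there are a symmetric matrix $Q\succ0$ and $c_0>0$ such that $\zeta^\top QF_0(\zeta,0)\leq-3c_0$ on $\Sigma:=\{\zeta:\zeta^\top Q\zeta=1\}$. By continuity and compactness, there are $\gamma_0\in(0,1/(6n)]$ and $w_0>0$, depending only on $n$, such that
\begin{equation}\label{sphere}
\zeta^\top QF_d(\zeta,w')\leq-2c_0,\qquad \tfrac12\leq\zeta^\top QD\zeta\leq2
\end{equation}
for all $\zeta\in\Sigma$, $|w'|\leq w_0$, and $d\leq3\gamma_0$.

For $e\neq0$, the second part of \eqref{sphere} shows that $(\rho^{-D}e)^\top Q\rho^{-D}e$ has a negative derivative in $\rho$. It decreases from $\infty$ to $0$. Hence there is a unique $\rho=\rho(e)>0$ with $\zeta:=\rho^{-D}e\in\Sigma$. This function is $C^1$ away from the origin, extends continuously by $\rho(0)=0$, and satisfies $|e|\leq C\max\{1,\rho\}^{3/2}$ for a constant $C$. Differentiating $\zeta^\top Q\zeta=1$ along a solution and using \eqref{hom}, we obtain
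\[
\frac{\dot\rho}{\rho}\,\zeta^\top QD\zeta=\rho^d\,\zeta^\top QF_d(\zeta,w/\rho)+\zeta^\top Q\rho^{-D}A_1\rho^D\zeta .
\]
The last term is bounded for $\rho\geq1$, because only the last row of $A_1$ is nonzero and the last entry of $D$ is the largest. So there is $\rho_0\geq\max\{1,1/w_0\}$ such that $\dot\rho\leq-\frac{c_0}2\rho^{1+d}$ whenever $\rho\geq\rho_0W$. This excludes finite escape and gives
\[
\rho(e(t))\leq\max\Big\{\rho_0W,\;\big(\tfrac12c_0d\,(t-t_1)\big)^{-1/d}\Big\}.
\]
Since $3/(2d)=1/(2\gamma)$, the bound \eqref{obsbound} follows.
\end{proof}

The map $\Psi$ is locally Lipschitz, and between events $\hat u$ and $\mu$ are explicit functions of time. Solutions of the closed loop are therefore unique. Lemma \ref{lem_obs} with $f=0$ shows that the observers cannot escape between events. Consequently, a solution can be continued as long as firings do not accumulate.

\medskip
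\noindent\textsl{Step 2: The Integrated Estimation Error.} The next lemma bounds the error caused by each firing, however large the resulting move is.

\begin{lemma}\label{lem_est}
Let $k\leq1$. There is $C_2$, depending only on $\gamma$, $L$, $T$ and the frequencies, with the following property. If a solution is defined on a compact interval $I$ of length at most $T$, and the players fire $p$ times in total in the interior of $I$, then for each $i$
\[
\int_I\Big|\sg{\hat G_i(t)}{\gamma}-\sg{G_i(\hat u(t))}{\gamma}\Big|\,dt\leq C_2\,a^\gamma(1+p).
\]
\end{lemma}

\begin{proof}
Here $C$ denotes constants with the same dependence as $C_2$. The events cut $I$ into at most $2p+N+1$ pieces, on each of which $\hat u$ is affine in $t$. Let $[t_1,t_2]$ be a piece, and put $\bar u:=\hat u(t_1)$ and $\Delta:=|\hat u(t_2)-\bar u|$. If player $j$ moves on this piece, then its displacement is at most $k|g_j|$, and $t_2-t_1\leq\ell(g_j)$. Since $|g|\ell(g)\leq a$,
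\begin{equation}\label{short}
\Delta\,(t_2-t_1)\leq Na .
\end{equation}
Taylor's formula gives $y_i/a^2=f+w$ on the piece, where
\[
f(t)=a^{-2}\Big(J_i(\bar u)+\nabla J_i(\bar u)^\top\big(\hat u(t)-\bar u+a\hat\mu(t)\big)\Big),\qquad
|w|\leq W:=1+\frac L2\Big(\frac\Delta a+\sqrt N\Big)^2 .
\]
The function $f$ is the restriction of an element of $\mathcal E$, and $f_i=a^{-1}G_i(\bar u)\hat\mu_i$ because the frequencies are distinct. By \eqref{action} and \eqref{Pi}, $a\mu_i^\top\Pi_i\xi_f=G_i(\bar u)$. Lemma \ref{lem_obs} and the bound $|G_i(\hat u(t))-G_i(\bar u)|\leq L\Delta$ now give
\[
|\hat G_i(t)-G_i(\hat u(t))|\leq Ca\Big((1+\Delta/a)^3+(t-t_1)^{-1/(2\gamma)}\Big).
\]
By \eqref{holder} and $3\gamma\leq1$, the integrand in the lemma is at most
$Ca^\gamma\big(1+\Delta/a+(t-t_1)^{-1/2}\big)$.
By \eqref{short}, its integral over the piece is at most $Ca^\gamma(T+N+2\sqrt T)$. Summing over the pieces completes the proof.
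\end{proof}

\noindent\textsl{Step 3: Motion Over One Window.} For $S>0$, call a state \emph{$S$-regular} if $|G(\hat u)|\leq S$ and, for every $i$,
\begin{equation}\label{regular}
|x_i|\leq\frac\varepsilon4+4S^\gamma\tau_i,\qquad\text{and}\qquad |g_i|\leq2BS~\text{ if }\tau_i<\ell(g_i).
\end{equation}
No condition is placed on the observers.

\begin{lemma}\label{lem_win}
Assume \eqref{tuning}. Let the state at time $t_0$ be $S$-regular, put $\bar\tau:=\varepsilon S^{-\gamma}$ and $\Theta:=\bar\tau/h$, and suppose that $\Theta\leq T$. Then the solution exists on the window $[t_0,t_0+\Theta]$, and the following statements hold.
\begin{enumerate}
\item[(a)] Just before any firing in $(t_0,t_0+\Theta]$, the timer of the firing player is at least $\bar\tau/8$. Throughout the window, $|\hat u(t)-\hat u(t_0)|\leq C_3hS\leq S/(2L)$.
\item[(b)] For a constant $C_4$ depending only on $(N,\gamma,L)$,
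\[
\big|\hat u(t_0+\Theta)-\hat u(t_0)+hS\,\phi\big(G(\hat u(t_0))/S\big)\big|\leq C_4h^2S .
\]
\item[(c)] The state at $t_0+\Theta$ is $S'$-regular for every $S'\geq\max\{S/2,\,|G(\hat u(t_0+\Theta))|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a firing \emph{early} if the timer just before it is less than $\bar\tau/8$. Let $t'\in(t_0,t_0+\Theta]$ be such that the solution exists on $[t_0,t')$ and has no early firing in $(t_0,t')$. Such a time exists because $|x_i(t_0)|<\varepsilon$ for all $i$.

In a subinterval of $(t_0,t')$ of length $\sigma$, each player fires at most $1+8\sigma/\bar\tau$ times. In particular, it fires at most $9/h$ times in total, so the solution extends to $t'$. Each of these firings gives $|g_i^+|=(\varepsilon/\tau_i)^{1/\gamma}\leq BS$. Including a move that may be in progress at $t_0$, the path of $\hat u_i$ has length at most $k(2+9/h)BS\leq11BhS$. Hence, on $[t_0,t']$,
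\begin{equation}\label{drift}
|\hat u(t)-\hat u(t_0)|\leq C_3hS,\qquad |G(\hat u(t))-G(\hat u(t_0))|\leq C_3LhS\leq S/2 .
\end{equation}
For an interval $I\subset[t_0,t']$ of length $\sigma$, Lemma \ref{lem_est} and \eqref{tuning} give
\begin{equation}\label{err}
\int_I\Big|\sg{\hat G_i}{\gamma}-\sg{G_i(\hat u)}{\gamma}\Big|dt
\leq NC_2a^\gamma\Big(2+\frac{8\sigma}{\bar\tau}\Big)\leq h\Big(\frac\varepsilon8+\frac{S^\gamma\sigma}2\Big).
\end{equation}
Since $|G_i(\hat u)|^\gamma\leq\frac32S^\gamma$ by \eqref{drift}, it follows that
\begin{equation}\label{xgrowth}
\int_I|\hat G_i|^\gamma dt\leq\frac\varepsilon8+2S^\gamma\sigma .
\end{equation}
Apply \eqref{xgrowth} from the last firing of player $i$ in $(t_0,t')$. If there is none, apply it from $t_0$ and use \eqref{regular}. In both cases,
\[
|x_i(t'^-)|\leq\frac{3\varepsilon}8+4S^\gamma\tau_i(t'^-).
\]
The right side is less than $7\varepsilon/8$ if $\tau_i(t'^-)<\bar\tau/8$. So there is no early firing at $t'$. After any resets at $t'$, all $|x_i|$ are below $\varepsilon$, so no player fires in some open interval to the right of $t'$. The supremum of the times $t'$ is therefore $t_0+\Theta$. This proves (a), and \eqref{drift}--\eqref{xgrowth} hold on the entire window.

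(b) In this part, the constants in $O(\cdot)$ depend only on $(N,\gamma,L)$. Fix $i$ and put $v:=G_i(\hat u(t_0))/S\in[-1,1]$. The firings of player $i$ in $(t_0,t_0+\Theta]$ cut the window into subintervals. Call a subinterval \emph{full} if both of its endpoints are such firings. At most two subintervals are not full.

Consider a subinterval of length $\sigma$, and let $X$ be the integral of $\sg{\hat G_i}{\gamma}$ over it. By \eqref{drift}, \eqref{err}, and the mean value theorem for integrals, there is $v'$ with $|v'-v|\leq C_3Lh\leq\frac12$ and
\begin{equation}\label{mvt}
\big|X-\sigma S^\gamma\sg{v'}{\gamma}\big|\leq h\Big(\frac\varepsilon8+\frac{S^\gamma\sigma}2\Big).
\end{equation}
Note that $\phi(v')=\phi(v)+O(h)$.

Suppose that the subinterval is full, and let $g$ be the gradient stored at its right endpoint. Then $X=\sigma\sg{g}{\gamma}$, $|X|=\varepsilon$, and $\varepsilon\leq8S^\gamma\sigma$ by (a). Thus \eqref{mvt} gives $|\sg{g/S}{\gamma}-\sg{v'}{\gamma}|\leq3h/2$. Both numbers lie in $[-8,8]$, where $s\mapsto\sg{s}{(1+\gamma)/\gamma}$ is Lipschitz. Therefore $\phi(g/S)=\phi(v)+O(h)$. Since $\sigma|g|^\gamma=\varepsilon$,
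\begin{equation}\label{full}
g=S\,\frac\sigma{\bar\tau}\,\phi(g/S)=S\,\frac\sigma{\bar\tau}\big(\phi(v)+O(h)\big).
\end{equation}
If the subinterval is not full, we use $|X|\leq2\varepsilon$ and $hS^\gamma\sigma\leq\varepsilon$ in \eqref{mvt} to get $(\sigma/\bar\tau)|v'|^\gamma\leq3$. As $\sigma/\bar\tau\leq1/h$, this gives
\begin{equation}\label{notfull}
\frac\sigma{\bar\tau}\,|\phi(v)|\leq3|v'|+\frac1h\,|\phi(v)-\phi(v')|=O(1).
\end{equation}
The ratios $\sigma/\bar\tau$ sum to $1/h$ over all subintervals. Hence \eqref{full} and \eqref{notfull} yield
\[
\sum_{\rm full}g=S\big(\phi(v)/h+O(1)\big),
\]
also when the sum is empty.

The move launched at the end of a full subinterval has duration
\[
\ell(g)\leq a|g|^{-\gamma}=a\sigma/\varepsilon\leq a\bar\tau/(h\varepsilon)\leq\bar\tau/8 .
\]
By (a), no firing in the window interrupts it. So the displacement of $\hat u_i$ over the window differs from $-k\sum_{\rm full}g$ only through three moves: the one in progress at $t_0$, and those launched at the first and last firings in the window. Together they contribute at most $4BkS$. Since $k=h^2$, the displacement is $-hS\phi(v)+O(h^2)S$.

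(c) Note that $4(S')^\gamma\geq2S^\gamma$. If player $i$ fired in $(t_0,t_0+\Theta]$, then at the final time $|g_i|\leq BS\leq2BS'$, and \eqref{xgrowth} gives $|x_i|\leq\varepsilon/8+2S^\gamma\tau_i$. If it did not fire, then $\tau_i\geq\Theta\geq\bar\tau$, so $|x_i|<\varepsilon\leq S^\gamma\tau_i$. If in the second case the player is still moving, then $\bar\tau\leq\tau_i<\ell(g_i)$. This implies $|g_i|^\gamma\leq1+|g_i|<a/\bar\tau\leq S^\gamma$. Thus \eqref{regular} holds with $S'$ in every case.
\end{proof}

\noindent\textsl{Step 4: Lyapunov Functions.}

\begin{lemma}\label{lem_lyap}
In the setting of each of Theorems \ref{thm_pot}--\ref{thm_exp}, there are $c,\lambda\in(0,L]$ and $h^*>0$, depending only on $N$, $\gamma$ and the constants of the class, such that each game in the class admits a continuous function $U$ with
\begin{equation}\label{sandwich}
c|u-u^*|\leq U(u)\leq|G(u)|\leq L|u-u^*|
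\end{equation}
and the following property. If $h\leq h^*$, $S=|G(u)|>0$, and $|u^+-u+hS\phi(G(u)/S)|\leq C_4h^2S$, then $U(u^+)\leq e^{-\lambda h}U(u)$. One can take $c=\lambda=\kappa/2$ in Theorems \ref{thm_pot} and \ref{thm_mon}. In Theorem \ref{thm_exp} one can take $\lambda=\kappa/4$ and $c$ independent of $\gamma$.
\end{lemma}

\begin{proof}
The last inequality in \eqref{sandwich} holds because $G(u^*)=0$. Put $v:=G(u)/S$ and $\Delta:=(u^+-u)/S=-h\phi(v)+O(h^2)$. All constants in $O(\cdot)$ are uniform over the class. Since $|v|=1$ and $\gamma\leq1/(12N)$, the power mean inequality gives
\[
b:=v^\top\phi(v)=\sum_i|v_i|^{2+\gamma}\in[N^{-\gamma/2},1]\subset[0.9,1],\qquad\text{and}\qquad |\phi(v)|\geq b .
\]

\emph{Potential games.} Let $U:=\sqrt{2\kappa(P-P(u^*))}$, so that $U\leq|G|$. For the lower bound we recall why the PL inequality implies quadratic growth \cite{KNS}. Along gradient play and away from $u^*$,
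\[
\dot U=-\kappa|G|^2/U\leq-\kappa|G|\leq-\kappa U .
\]
Hence $U\to0$, the trajectory converges to $u^*$, and its length is at most $U(u)/\kappa$. Thus $U(u)\geq\kappa|u-u^*|$. Next, for small $h$,
\[
P(u^+)-P(u)\leq S^2\Big(v^\top\Delta+\frac L2|\Delta|^2\Big)=S^2\big(-hb+O(h^2)\big)\leq-\frac{hS^2}2 .
\]
Since $S\geq U(u)$, we obtain $U(u^+)^2\leq(1-\kappa h)U(u)^2\leq e^{-\kappa h}U(u)^2$.

\emph{Strongly monotone games.} Let $U:=(\sum_i|G_i|^{2+\gamma})^{1/(2+\gamma)}$. Then $0.9|G|\leq U\leq|G|$ and $|G(u)|\geq\kappa|u-u^*|$, which proves \eqref{sandwich}. Put $v^+:=G(u^+)/S$, so that $|v^+-v|\leq L|\Delta|=O(h)$. Strong monotonicity gives
\[
\phi(v)^\top(v^+-v)=-\frac1h\Delta^\top(v^+-v)+O(h^2)\leq-\kappa h|\phi(v)|^2+O(h^2)\leq-0.9\,\kappa hb+O(h^2).
\]
The function $\sum_i|v_i|^{2+\gamma}$ is $C^2$ with gradient $(2+\gamma)\phi(v)$. Therefore, for small $h$,
\[
\sum_i|v_i^+|^{2+\gamma}\leq b\big(1-0.9(2+\gamma)\kappa h+O(h^2)\big)\leq b\,e^{-(2+\gamma)\kappa h/2},
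\]
which is the required decrease.

\emph{Exponentially stable games.} We use the standard converse Lyapunov function
\[
V(u):=\sup_{t\geq0}e^{\kappa t/2}|\Phi_t(u)-u^*| .
\]
It satisfies $|u-u^*|\leq V(u)\leq M|u-u^*|$ and $V(\Phi_h(u))\leq e^{-\kappa h/2}V(u)$. The supremum can be restricted to $t\leq t^*:=(2/\kappa)\ln(2M)$, so $V$ is Lipschitz with constant $\Lambda:=e^{(L+\kappa/2)t^*}$. By Assumption \ref{as_exp} and Gronwall's inequality,
\[
\tfrac12|u-u^*|\leq|\Phi_{t^*}(u)-u|\leq t^*e^{Lt^*}|G(u)| .
\]
Thus $U:=cV$ satisfies \eqref{sandwich} with $c:=(2Mt^*e^{Lt^*})^{-1}$, and \eqref{sandwich} implies $c\leq L$.

For $0<|s|\leq1$ we have $|\phi(s)-s|\leq\gamma|s|\ln(1/|s|)\leq\gamma$. Also $\Phi_h(u)=u-hSv+O(h^2)S$. Hence
$|u^+-\Phi_h(u)|\leq\big(\sqrt N\gamma h+O(h^2)\big)S$, where $S\leq LV(u)$. For
$\gamma\leq\gamma_1:=\min\{\gamma_0,\kappa/(8\Lambda L\sqrt N)\}$ and small $h$, we conclude that
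\[
V(u^+)\leq\Big(1-\frac{\kappa h}2+\frac{\kappa h}8+O(h^2)\Big)V(u)\leq e^{-\kappa h/4}V(u).\qedhere
\]
\end{proof}

\noindent\textsl{Step 5: Proof of Theorems \ref{thm_pot}--\ref{thm_exp}.} Set
\[
k^*:=\big(\min\{1,\,1/(2C_3L),\,h^*\}\big)^2,\qquad s_0:=c\nu/5 .
\]
In each theorem, the condition on $\varepsilon$ reads
\begin{equation}\label{eps2}
\varepsilon\leq\gamma\lambda kTs_0^\gamma/8 .
\end{equation}
Choose $a^*$ so that \eqref{tuning} and $a\sqrt N\leq\nu/2$ hold for $a\leq a^*$. None of these choices involves the particular game or the initial condition. Note that $\lambda h\leq Lh\leq1/2$.

Starting from $t_0=0$, write $\hat u^j:=\hat u(t_j)$ and $U_j:=U(\hat u^j)$, and define
\begin{gather*}
S_0:=\max\{s_0,|G(\hat u^0)|,m_0\},\qquad t_{j+1}:=t_j+\frac{\varepsilon}{hS_j^\gamma},\\
S_{j+1}:=\max\{s_0,|G(\hat u^{j+1})|,S_j/2\}.
\end{gather*}
The initial state is $S_0$-regular by the definition of $m_0$. Each window has length at most $T$ by \eqref{eps2}. By induction, Lemma \ref{lem_win} applies on every window $[t_j,t_{j+1}]$ with $S=S_j$. In particular,
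\begin{equation}\label{Gstep}
|G(\hat u^{j+1})-G(\hat u^j)|\leq S_j/2 .
\end{equation}

\emph{Discarding the initial memory.} Call $j$ \emph{tight} if $S_j=\max\{s_0,|G(\hat u^j)|\}$. By \eqref{Gstep}, if $j$ is tight then so is $j+1$. Before the first tight index we have $S_j=2^{-j}m_0>s_0$. Hence a first tight index $j_0\geq0$ exists, and Lemma \ref{lem_win}(a) gives
\begin{equation}\label{initial}
|\hat u(t)-\hat u(0)|\leq2C_3hm_0\leq m_0/L,\qquad 0\leq t\leq t_{j_0}.
\end{equation}

\emph{Contraction.} Let $j\geq j_0$. If $|G(\hat u^j)|\geq s_0$, then $S_j=|G(\hat u^j)|$, and Lemmas \ref{lem_win}(b) and \ref{lem_lyap} give $U_{j+1}\leq e^{-\lambda h}U_j$. Otherwise $S_j=s_0$, and \eqref{sandwich} and \eqref{Gstep} give $U_{j+1}\leq\frac32s_0$. So the numbers $\max\{U_j,\frac32s_0\}$ are nonincreasing for $j\geq j_0$. Tightness, \eqref{sandwich}, and $c\leq L$ also give
\begin{equation}\label{Sbound}
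S_j\leq\frac Lc\max\Big\{U_j,\frac32s_0\Big\},\qquad j\geq j_0 .
\end{equation}
The $S_j$ are therefore bounded, so $t_j\to\infty$. Each window contains finitely many events, which proves item 1. Combining \eqref{sandwich}, \eqref{Sbound}, and Lemma \ref{lem_win}(a), we find
\begin{equation}\label{after}
|\hat u(t)-u^*|\leq\frac3{2c}\max\Big\{U_j,\frac32s_0\Big\}\qquad\text{for all } j\geq j_0 \text{ and } t\geq t_j .
\end{equation}

\emph{The time bound.} As long as $j\geq j_0$ and $U_j>s_0$, we have $|G(\hat u^j)|>s_0$, and $U_j$ contracts. Hence there is a first index $j_1\geq j_0$ with $U_{j_1}\leq s_0$. For $j_0\leq j<j_1$ we have $S_j\geq U_j\geq e^{\lambda h(j_1-1-j)}s_0$. For $j<j_0$ we have $S_j\geq2^{j_0-1-j}s_0\geq e^{\lambda h(j_0-1-j)}s_0$. Summing the lengths of the windows, and using $1-e^{-s}\geq s/2$ on $[0,1]$ together with \eqref{eps2}, we obtain
\[
t_{j_1}\leq\frac{2\varepsilon}{hs_0^\gamma}\cdot\frac1{1-e^{-\gamma\lambda h}}
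\leq\frac{4\varepsilon}{\gamma\lambda ks_0^\gamma}\leq\frac T2 .
\]

\emph{Conclusion.} By \eqref{after} with $j=j_1$,
\[
|\hat u(t)-u^*|\leq\frac{9s_0}{4c}<\frac\nu2\qquad\text{for } t\geq T/2 .
\]
By \eqref{initial}, \eqref{sandwich}, and \eqref{after} with $j=j_0$,
\[
|\hat u(t)-u^*|\leq\frac{3L}{2c}\Big(|\hat u(0)-u^*|+\frac{m_0}L\Big)+\frac\nu2\qquad\text{for } t\geq0 .
\]
Since $\psi_T=1$ on $[0,T/2]$ and $|u-\hat u|\leq a\sqrt N\leq\nu/2$, item 2 follows. Finally, \eqref{Sbound} gives $S_j\leq L\nu$ for $j\geq j_1$, so item 3 follows from Lemma \ref{lem_win}(a). \hfill$\blacksquare$

\medskip
\noindent\textsl{Step 6: Proof of Corollary \ref{cor}.} Take $U$ and $c=\lambda=\kappa/2$ as in Lemma \ref{lem_lyap}, and let $s_0=c\nu/5$. The proofs of the first two inequalities in \eqref{sandwich} did not use a global Lipschitz constant. The function $\bar U(r):=\max_{|u-u^*|\leq r}U(u)$ is continuous and nondecreasing, with $\bar U(0)=0$ and $\bar U(r)\geq cr$. Define
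\[
\beta(r,t):=\frac3{2c}\,\bar U(r)\,\psi_T(t),\qquad
R:=\frac1c\max\Big\{\bar U(\delta+1),\frac32s_0\Big\}\geq\delta+1 .
\]
The function $\beta$ does not depend on $\delta$ or $\nu$. Let $L\geq\max\{1,\kappa\}$ be a Lipschitz constant of $G$ and of all $\nabla J_i$ on the closed ball $\mathcal B$ of radius $2R+1$ about $u^*$. Choose $\theta\in(0,1]$ such that $\bar U(r+\theta)\leq\bar U(r)+\frac32s_0$ for all $r\leq\delta$. Tune the parameters as in Step 5, with equality in \eqref{eps2} and with the further conditions $2C_3h\delta\leq\theta$ and $a\sqrt N\leq1$. Then $k/\varepsilon$ is independent of $\delta$.

We claim that $|\hat u^j-u^*|\leq R$ and $S_j\leq LR$ for every $j$. This holds for $j=0$. Suppose that it holds up to index $j$. On the $j$th window, Lemmas \ref{lem_est}--\ref{lem_lyap} use Lipschitz bounds only at $u^*$ and at points within distance $S_j/(2L)+a\sqrt N\leq R/2+1$ of $\hat u^j$. Indeed, the path-length bound in Lemma \ref{lem_win}(a) is obtained before any Lipschitz bound is used. All these points lie in $\mathcal B$, so the lemmas apply. Then $|\hat u^{j+1}-u^*|\leq R$, by \eqref{initial} if $j<j_0$, and by the monotonicity of $\max\{U_j,\frac32s_0\}$ otherwise. The definition of $S_{j+1}$ gives $S_{j+1}\leq LR$, which proves the claim.

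Step 5 therefore applies. With $r:=|\hat u(0)-u^*|$, the first inequality in \eqref{initial} and \eqref{after} give
\[
|\hat u(t)-u^*|\leq\frac3{2c}\max\Big\{\bar U(r+\theta),\frac32s_0\Big\}\leq\frac3{2c}\,\bar U(r)+\frac\nu2\qquad\text{for } t\geq0 .
\]
As before, $|\hat u(t)-u^*|\leq\nu/2$ for $t\geq T/2$, and $|u-\hat u|\leq\nu/2$. This proves \eqref{old}. \hfill$\blacksquare$

\section{Examples and Limitations}\label{sec_ex}
The theorems leave a residual $\nu$ and use the constant $L$. Two elementary examples explain these features. They apply to any deterministic algorithm that learns about the game only through the measurements $y_i$, even if the players communicate freely. An algorithm is called time-invariant if every tail of a solution is again a solution from an allowed initial state.

\begin{proposition}
Fix $\kappa>0$.
\begin{enumerate}
\item No such time-invariant algorithm makes the played actions satisfy $u(t)=u^*$ for all large $t$, along every solution from every initial state, in all $\kappa$-strongly monotone potential games satisfying Assumption \ref{as_lip} with $L=\kappa$. This holds even without noise.
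\item Let $N=2$ and $\nu,\bar\eta>0$. No single algorithm guarantees $\limsup_{t\to\infty}|u(t)-u^*|\leq\nu$ under all noises with $|\eta_i|\leq\bar\eta$, in all $\kappa$-strongly monotone games that satisfy Assumption \ref{as_lip} for some $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, consider the game $J_i=\kappa u_i^2/2$. A tail of a solution would have $u\equiv0$ and $y\equiv0$. The same tail is a solution for the game $J_i=\kappa(u_i^2/2-u_i)$, whose equilibrium is $(1,\ldots,1)$.

For item 2, let $b>0$ and $K:=\bar\eta^2b^4/(2\kappa)$. For $\theta\in\{0,1\}$, consider the costs
\[
J_i^\theta(u)=\frac K2(u_1-u_2)^2+\kappa u_i^2+\theta\bar\eta\sin\big(b(u_i-u_{-i})\big).
\]
They have bounded Hessians. The quadratic form of the Jacobian of the pseudo-gradient, evaluated at $v\in\R^2$, is at least
\[
K(v_1-v_2)^2+2\kappa|v|^2-\bar\eta b^2|v_1+v_2|\,|v_1-v_2|\geq\kappa|v|^2
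\]
by Young's inequality. So both games are $\kappa$-strongly monotone. Their equilibria are $u_1=u_2=-\theta\bar\eta b/(2\kappa)$, which are more than $2\nu$ apart for large $b$. The costs differ by at most $\bar\eta$ everywhere. Hence a noise-free solution for one game is a noisy solution for the other, and it cannot satisfy the guarantee for both.
\end{proof}

\section{Conclusions}\label{sec_con}
For games with globally Lipschitz gradients and globally exponentially stable gradient play, players who measure only their own costs can reach a prescribed neighborhood of the Nash equilibrium in a prescribed time from every initial condition. They need a common tuning, based on the Lipschitz and stability constants, and a common list of frequencies. They need no communication during play. Under the Lipschitz assumption, this turns the semi-global theorems of \cite{PKB20} into global ones and enlarges their class of games. We leave open whether a global bound holds for costs with unbounded Hessians of known growth, how much frequency mismatch the observers tolerate, and whether the result extends to players with internal dynamics.

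\end{document}
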